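# Isochore statistics without segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences of $n$ independent letters whose distribution is constant on unknown segments of length at least $m$, where $m$ is known. Suppose that the letter distributions range over a convex set. We show that the sequence average of any bounded function of the local distribution can be estimated from two sliding windows, without locating any boundary. The worst-case error is within an absolute constant factor of the best attainable when a partition into homogeneous blocks of length at least $m/2$ is supplied. For GC content we determine optimal rates, and they coincide with those for supplied blocks of length at least $m$. The distribution of GC levels can be estimated with Wasserstein error $\Theta\big(1/m+1/\sqrt{m\log(2+n/m^{3/2})}\big)$. With at most $C$ levels, for fixed $C$ and $m\ge 2C-1$, the error is $\Theta\big(m^{-1/2}(n/m)^{-1/(4C-2)}\big)$. For $m\ge2C$, we also give a test for the hypothesis of at most $C$ levels, whose detection rate is optimal when $n/m$ is large.

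## 1 Introduction

Consider a sequence $\mathbf X=X_1X_2\cdots X_n$ of independent random letters from a finite alphabet $\mathcal A$. The distribution $p_i$ of $X_i$ is the *composition* at position $i$, and a maximal run of equal compositions is a *segment*. Many questions about such a sequence do not concern the location of its segments. One may ask how much of the sequence has a given composition, what its average entropy is, or how many different compositions occur. These are properties of the *profile*, the empirical distribution of $p_1,\dots,p_n$.

The isochore theory makes a claim of this kind. According to it, mammalian genomes consist of long, nearly homogeneous regions whose guanine+cytosine (GC) levels fall into a few families [2, 3]. The claim has been contested [4]. Csűrös et al. [1] gave it a generative form, with finitely many classes and a minimum segment length, and found linear-time decoding algorithms under a uniform prior on segmentations. They proposed fitting the classes by expectation maximization, without an error guarantee, and named hypothesis testing as a goal for such models.

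The usual evidence about the profile is a histogram, built from fixed windows [3] or from estimated segments [5]. Neither becomes accurate merely because the sequence is long. A window that crosses a boundary reports a level that need not occur anywhere. A segmentation cannot reliably distinguish levels closer than about $m^{-1/2}$ in a segment of length $m$.

Our aim is to show that a minimum length $m$ makes segmentation unnecessary for these questions. The effect of the boundaries on a sliding-window statistic turns out to be exactly linear in the window length, so two window lengths cancel it. This leads to our main result, Theorem 2. For every convex set of compositions and every bounded function $f$ on it, the average of $f(p_i)$ can be estimated as well, up to an absolute constant, as when a partition into homogeneous blocks of length at least $m/2$ is given. Any fraction below one can replace $1/2$ at the price of a larger constant, but the fraction cannot be one (Theorem 6).

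We then treat the whole GC profile. We find the optimal rates for estimating it, for estimating it when it has $C$ classes, and for testing whether it has $C$ classes (Theorems 3–5). In these three problems nothing is lost even in the block length. The guarantees hold for each admissible segmentation separately, and hence under any prior, including that of [1].

### 1.1 Model and earlier work

Let $\mathcal P$ be a nonempty convex set of distributions on $\mathcal A$, for example the set of all of them. A sequence $\mathbf p\in\mathcal P^n$ is *valid* if each of its segments has length at least $m$. Throughout, $\mathbf p$ is valid, fixed and unknown, $m$ is known, and $N=n/m\ge2$. For a bounded function $f\colon\mathcal P\to\mathbb R$, write
$$\bar f=\frac1n\sum_{i=1}^nf(p_i).$$
The notation $\lesssim$ hides an absolute constant, and a subscript lists the parameters on which the constant may depend.

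Our benchmark is an estimator with *known blocks*. It receives a partition of the positions into intervals, on each of which $\mathbf p$ is constant. Neighboring blocks may have the same composition.

With known blocks, the problem is one of mixture estimation. A mixture of $C$ binomials is identifiable exactly when there are at least $2C-1$ trials [6], and the exponent $1/(4C-2)$ is familiar from finite mixtures [7, 8]. For an unrestricted population and $N$ groups of $m$ trials, Tian et al. [9] obtained the optimal Wasserstein error $1/m$ when $m=O(\log N)$. Vinayak et al. [10] obtained $1/\sqrt{m\log N}$ for larger $m$ up to $N^{2/9-\epsilon}$, and Han and Shiragur [11] widened that range. For a single linear functional, estimators that average a function of the individual groups are known to be nearly optimal [12, 13]. All of this work takes the grouping as given.

With unknown boundaries, one usually detects them, which requires sufficiently large jumps [14], or assumes a hidden Markov chain [15]. Estimation without detection has also been studied for repeated copies of one signal [16]. The closest precursor of our method is the variance estimator of Müller and Stadtmüller [17], analyzed exactly by Hao, Niu and Xiao [18]. Under a minimum length condition, the expected sum of squared differences at a short lag is linear in the lag, and it can be extrapolated to lag zero. We borrow that extrapolation, as well as the circular indexing of [18]. Those papers treat quadratic statistics. We know of no earlier comparison between unknown and known blocks for general functionals, nor of optimal rates for the profile in this model.

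## 2 Sliding windows

We number the positions modulo $n$. Joining the two ends creates no short segment. A *boundary* $a|b$ is a pair of adjacent positions with compositions $a\ne b$. A window $X_i\cdots X_{i+\ell-1}$ of length $\ell\le m+1$ contains at most one boundary.

### 2.1 Windows across a boundary

Call a function $h\colon\mathcal A^\ell\to\mathbb R$ *symmetric* if it depends only on the letter counts. Write $\mathbb E_ph$ and $\operatorname{Var}_ph$ for its mean and variance on $\ell$ independent letters of composition $p$. Define
$$S_\ell(h)=\frac1n\sum_{i=1}^nh(X_i,\dots,X_{i+\ell-1}),$$
and, for a polynomial $G$ on $\mathcal P$,
$$\Gamma(G)=\frac1n\sum_{\text{boundaries }a|b}\left(\int_0^1G\big(ta+(1-t)b\big)\,dt-\frac{G(a)+G(b)}2\right).$$

**Lemma 1.** *Let $1\le\ell\le m+1$, let $h$ be symmetric, and put $G(p)=\mathbb E_ph$ and $v=\sup_{p\in\mathcal P}\operatorname{Var}_ph$. Then*
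$$\mathbb E\,S_\ell(h)=\bar G+(\ell+1)\Gamma(G),\qquad \operatorname{Var}S_\ell(h)\le 9mv/n .$$

*Proof.* Fix a boundary $a|b$. Let $e_u$ and $v_u$ be the mean and variance of $h$ when $u$ letters come from $a$ and $\ell-u$ come from $b$.

We use Bayes's billiard argument. Draw $t$ uniformly from $[0,1]$. Label each of $\ell$ places independently, by $a$ with probability $t$ and by $b$ otherwise, and draw a letter according to each label. The number $U$ of labels $a$ is uniform on $\{0,\dots,\ell\}$. Given $t$, the letters are independent with composition $ta+(1-t)b\in\mathcal P$. Given $t$ and $U=u$, the symmetric function $h$ has mean $e_u$ and variance $v_u$. Since $\mathbb E\operatorname{Var}(h\mid t,U)\le\mathbb E\operatorname{Var}(h\mid t)$,
$$\sum_{u=0}^\ell e_u=(\ell+1)\int_0^1G\big(ta+(1-t)b\big)\,dt,\qquad \sum_{u=0}^\ell v_u\le(\ell+1)v. \tag{1}$$

The windows that contain this boundary have $u=1,\dots,\ell-1$. Their means add up to the first sum in (1) minus $G(a)+G(b)$. A segment of length $s$ between two boundaries contains $s-\ell+1$ windows. The means of the windows without a boundary therefore add up to
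$$n\bar G-(\ell-1)\sum_{a|b}\frac{G(a)+G(b)}2 ,$$
which is also correct when there are no boundaries. Adding the two contributions gives the expectation.

If there are $\beta$ boundaries, then by (1) the variances of all windows add up to at most $(n+2\beta)v\le3nv$. Each window overlaps at most $2\ell-1\le3m$ windows, including itself. Disjoint windows are independent, and a covariance is at most the average of the two variances. Hence $\operatorname{Var}(nS_\ell(h))\le9mnv$. □

### 2.2 Cancelling the boundary effect

Let $1\le k\le m$, and let $g$ be a symmetric function of $k$ letters. Let $g^+$ be the function of $m+1$ letters that averages $g$ over all subsets of size $k$. Then $\mathbb E_pg^+=\mathbb E_pg$ and $\operatorname{Var}_pg^+\le\operatorname{Var}_pg$. In the manner of the jackknife [19], define
$$A(g)=\frac{(m+2)\,S_k(g)-(k+1)\,S_{m+1}(g^+)}{m+1-k},\qquad \kappa=\frac{m+k+3}{m+1-k}. \tag{2}$$
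Here $\kappa$ is the sum of the absolute values of the two weights. We have $\kappa\ge3$ for $k\ge m/2$, and $\kappa\le5$ for $k=\lceil m/2\rceil$.

Lemma 1 applies to both terms with the same $G$, and the multiples of $\Gamma(G)$ cancel. Together with the triangle inequality for standard deviations, this proves the following.

**Theorem 1.** *Let $G(p)=\mathbb E_pg$. For every valid $\mathbf p$,*
$$\mathbb E\,A(g)=\bar G,\qquad \operatorname{Var}A(g)\le\frac{9\kappa^2}{N}\sup_{p\in\mathcal P}\operatorname{Var}_pg .$$

For a fixed alphabet, $A(g)$ is computed in $O(n)$ time once $g$ and $g^+$ have been tabulated by letter counts.

### 2.3 Comparison with known blocks

**Definition 1.** *Fix $\mathcal P$ and $f$. Let*
$$R(n,m)=\inf_T\ \sup_{\mathbf p\text{ valid}}\big(\mathbb E\,(T(\mathbf X)-\bar f)^2\big)^{1/2}.$$
*For a partition of the positions into blocks, define the same quantity with the supremum taken over the sequences that are constant on every block. Let $R^\circ(n,k)$ be its maximum over all partitions into blocks of length at least $k$.*

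Theorem 1 lets us imitate an estimator that averages one function over the blocks. The next lemma replaces an arbitrary estimator by one of that form. It is a variant of the duality results of [12, 13], and we prove it directly because we need it for fixed compositions and without an additive error.

**Lemma 2.** *Let $W_1,\dots,W_J$ be independent words, where $W_j$ consists of $k$ independent letters of composition $P_j$. Suppose that an estimator $T$ of $J^{-1}\sum_jf(P_j)$ has mean squared error at most $\rho^2$ for all $P_1,\dots,P_J\in\mathcal P$, where $\rho>0$. Then there is a symmetric $g$ such that, for all $p\in\mathcal P$,*
$$|\mathbb E_pg-f(p)|\le7\rho,\qquad \operatorname{Var}_pg\le7J\rho^2 .$$

*Proof.* By Jensen's inequality, we may assume that $T$ is invariant under permutations of the words. For a finitely supported distribution $\lambda$ on $\mathcal P$, draw the $P_j$ independently from $\lambda$, and set
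$$U=T-\frac1J\sum_jf(P_j),\qquad e(\lambda)=\mathbb EU,\qquad g_\lambda(w)=J\,\mathbb E\,T(w,W_2,\dots,W_J).$$
Then $|e(\lambda)|\le\rho$. The variables
$$V_j=\mathbb E[U\mid P_j,W_j]-\mathbb E[U\mid P_j]=\big(g_\lambda(W_j)-\mathbb E_{P_j}g_\lambda\big)/J$$
are independent, have mean zero, and satisfy $\mathbb E\,UV_j=\mathbb EV_j^2$. Hence $\sum_j\mathbb EV_j^2\le\mathbb EU^2\le\rho^2$, that is,
$$\int\operatorname{Var}_pg_\lambda\,d\lambda(p)\le J\rho^2. \tag{3}$$

For $y=(p,p',p'')\in\mathcal P^3$, consider the continuous convex function
$$\varphi_y(g)=\big(\mathbb E_pg-f(p)\big)-\big(\mathbb E_{p'}g-f(p')\big)+\frac{\operatorname{Var}_{p''}g}{J\rho}$$
of $g\in\mathbb R^{\mathcal A^k}$. Take any finitely supported distribution of $y$, with marginals $\lambda,\lambda',\lambda''$, and let $\lambda_t=\frac12\big(t\lambda+(1-t)\lambda'+\lambda''\big)$. By the symmetry of $T$,
$$\frac{d}{dt}e(\lambda_t)=\frac12\int\big(\mathbb E_pg_{\lambda_t}-f(p)\big)\,d(\lambda-\lambda')(p).$$
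By the mean value theorem, this is at most $2\rho$ for some $t\in(0,1)$. For that $t$, Eq. (3) and $\lambda''\le2\lambda_t$ show that the average of $\varphi_y(g_{\lambda_t})$ is at most $4\rho+2\rho=6\rho$.

It follows that for every finite set $Y\subset\mathcal P^3$, some $g$ has $\varphi_y(g)\le7\rho$ for all $y\in Y$. Otherwise, the convex set of vectors in $\mathbb R^Y$ that dominate some $(\varphi_y(g))_{y\in Y}$ could be separated from $(-\infty,7\rho)^Y$. The separating functional would give a distribution on $Y$ under which $\varphi_y(g)$ has average at least $7\rho$ for every $g$.

To pass to all of $\mathcal P^3$, discard the letters that have probability zero throughout $\mathcal P$. By convexity, some $p^\circ\in\mathcal P$ then has full support. Adding a constant to $g$ changes no $\varphi_y$, so we may require $\mathbb E_{p^\circ}g=f(p^\circ)$. The constraint for $y=(p^\circ,p^\circ,p^\circ)$ now confines $g$ to a compact set. By the finite intersection property, a single $g$ satisfies all the constraints.

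Taking $p=p'$ gives the variance bound. Taking $p=p^\circ$ or $p'=p^\circ$ gives the bias bound. Finally, averaging $g$ over the orderings of its letters preserves the means and does not increase the variances. □

**Theorem 2.** *For every finite alphabet, every convex $\mathcal P$, every bounded $f\colon\mathcal P\to\mathbb R$, and all integers $n\ge2m$ and $m/2\le k\le m$,*
$$R^\circ(n,m)\ \le\ R(n,m)\ \le\ 36\,\kappa\,R^\circ(n,k).$$
*In particular, $R(n,m)\le180\,R^\circ(n,\lceil m/2\rceil)$. The upper bound holds even if only estimators of the form (2) are allowed.*

*Proof.* The first inequality holds because a sequence that is constant on blocks of length at least $m$ is valid.

For the second, let $\rho>3R^\circ(n,k)$. Use the partition into $J=\lfloor n/k\rfloor-1$ blocks of length $k$ and one final block, and fix the composition of the final block. The first $J$ blocks cover at least a third of the sequence. Take an estimator for this partition with error at most $\rho/3$, average it over the letters of the final block, subtract that block's contribution to $\bar f$, and multiply by $n/(Jk)$. The result satisfies the hypothesis of Lemma 2.

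Apply Theorem 1 to the function $g$ from that lemma. Since $J\le2N$ and $\kappa\ge3$, the mean squared error of $A(g)$ is at most $49\rho^2+126\kappa^2\rho^2\le(12\kappa\rho)^2$. □

## 3 Algorithm for the GC profile

From now on $\mathcal A=\{0,1\}$, with 1 standing for G or C. A composition is a *level* $\theta_i\in[0,1]$, and the profile is $\mu=\frac1n\sum_i\delta_{\theta_i}$. Let $\mathcal M_C$ be the set of distributions on $[0,1]$ with at most $C$ atoms.

For a signed measure $\sigma$ on $[0,1]$ of total mass zero, put
$$F_\sigma(t)=\sigma([0,t]),\qquad \|\sigma\|=\int_0^1|F_\sigma|=\sup\Big\{\int g\,d\sigma: g\text{ is 1-Lipschitz}\Big\}.$$
Thus $\|\mu-\nu\|$ is the Wasserstein distance. Let $B_k\nu$ be the distribution of the GC fraction of $k$ letters whose common level is drawn from $\nu$.

The algorithm has three steps.

1. Compute the empirical distributions $H_k$ and $H_{m+1}$ of the GC fraction in the $n$ windows of length $k$ and $m+1$, respectively.
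2. Let $H'$ be the distribution of the GC fraction of $k$ letters sampled without replacement from a random window of length $m+1$. It is determined by $H_{m+1}$. Set
$$\hat H=\frac{(m+2)H_k-(k+1)H'}{m+1-k}.$$
3. Minimize $\|B_k\nu-\hat H\|$. Let $\hat\mu$ be a minimizer among all distributions $\nu$, and $\hat\mu_C$ a minimizer in $\mathcal M_C$.

For $\hat\mu$ we use $k=\lceil m/2\rceil$. For $\hat\mu_C$ we use
$$k=k_C=\min\big\{m,\max\{\lceil m/2\rceil,2C\}\big\},$$
in which case $\kappa\le8C+3$.

If a symmetric $g$ is viewed as a function of the GC fraction, then $A(g)=\int g\,d\hat H$. Theorem 1 therefore gives $\mathbb E\hat H=B_k\mu$. If $g$ is 1-Lipschitz then so is $g^+$, because changing one letter moves the sampled fraction by $1/k$ with probability $k/(m+1)$. Consequently,
$$\eta:=\|\hat H-B_k\mu\|\le\frac{(m+2)\|H_k-\mathbb EH_k\|+(k+1)\|H_{m+1}-\mathbb EH_{m+1}\|}{m+1-k}. \tag{4}$$

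### 3.1 Random fluctuations

**Lemma 3.** *Fix $n'$ windows of length $\ell\le m+1$, with GC fractions $Y_i$, and let $Z=\sum_i(\delta_{Y_i}-\mathbb E\delta_{Y_i})$. Then $\mathbb E\|Z\|\le n'/\sqrt\ell$. If all the levels in these windows lie in a union of $C$ intervals of length $w\ge0$, then also*
$$\mathbb E\|Z\|\le5C\sqrt{n'\big(1+w\sqrt\ell\big)} .$$

*Proof.* If $Y_i'$ is an independent copy of $Y_i$, then
$$\mathbb E\|\delta_{Y_i}-\mathbb E\delta_{Y_i}\|=2\int_0^1\operatorname{Var}\mathbf 1\{Y_i\le t\}\,dt=\mathbb E|Y_i-Y_i'|\le\ell^{-1/2}. \tag{5}$$
This gives the first bound.

For the second, assign each level to one interval that contains it. The *type* of a window without a boundary is the interval of its level. The type of a window with a boundary consists of its two intervals, in order, and the offset of the boundary. Within one type, the means $\mathbb EY_i$ lie in an interval of length $w$.

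Any window overlaps at most $2\ell-2$ others. A window with a boundary overlaps at most two others of its type, since their starting points are at least $m$ apart. Greedy coloring thus splits the windows into at most
$$C(2\ell-1)+3C^2(\ell-1)\le5C^2\ell$$
groups, each made of disjoint windows of one type.

Consider a group of $s$ windows whose means lie in an interval $I$ of length $w$. Let $V(t)=\sum_i\operatorname{Var}\mathbf 1\{Y_i\le t\}$, summed over the group. By independence, the group contributes at most $\int\sqrt V$ to $\mathbb E\|Z\|$. By (5) and Cauchy–Schwarz, $\int_I\sqrt V\le\big(ws/(2\sqrt\ell)\big)^{1/2}$. At distance $x$ from $I$, Hoeffding's inequality [20] gives $V\le se^{-2\ell x^2}$, so the integral outside $I$ is at most $\sqrt{\pi s/\ell}$. The total is at most $2\big(s(1+w\sqrt\ell)/\ell\big)^{1/2}$. Summing over the groups by Cauchy–Schwarz completes the proof. □

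Put $\Lambda=n/m^{3/2}$ and $L=\log(2+\Lambda)$. For $k=\lceil m/2\rceil$, Eq. (4) and Lemma 3 with $C=w=1$ give
$$\mathbb E\eta\lesssim\min\{m^{-1/2},\,m^{1/4}n^{-1/2}\}\lesssim m^{-1/2}e^{-L/2}. \tag{6}$$
If $\mu\in\mathcal M_C$, we may take $w=0$, and then for every $k$
$$\mathbb E\eta\le5\kappa C/\sqrt n. \tag{7}$$

### 3.2 Removing the binomial noise

In this subsection $\mu$ and $\nu$ are arbitrary distributions on $[0,1]$. We write $F=F_{\mu-\nu}$ and $\Delta=\|B_k\mu-B_k\nu\|$, and bound $\|\mu-\nu\|$ in terms of $\Delta$.

The first step estimates Bernstein coefficients through a generating function on the unit circle, as in [10]. We need a bound with no factor polynomial in $k$; see [11] for a related improvement.

**Lemma 4.** *If $Q$ is a polynomial of degree at most $r\le k-1$ and $|Q|\le1$ on $[0,1]$, then*
$$\Big|\int_0^1QF\Big|\le4e^{6r^2/k}\Delta .$$

*Proof.* Let $\ell=k-1$, and expand $Q(\theta)=\sum_sb_s\binom\ell s\theta^s(1-\theta)^{\ell-s}$. Set $g(s/k)=(b_0+\dots+b_{s-1})/k$. The derivative of $\theta\mapsto\mathbb E_\theta g$ is $Q$. Integration by parts gives
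$$\Big|\int_0^1 QF\Big|=\Big|\int g\,d(B_k\mu-B_k\nu)\Big|\le\Delta\max_s|b_s|.$$
Since $b_0=Q(0)$ and $b_\ell=Q(1)$, it remains to consider $0<s<\ell$.

Let $t=s/\ell$ and $z=1-t+te^{i\phi}$. The number $b_s\binom\ell st^s(1-t)^{\ell-s}$ is the coefficient of $e^{is\phi}$ in $z^\ell Q(te^{i\phi}/z)$. The Stirling bound $\binom\ell st^s(1-t)^{\ell-s}\ge(8\ell t(1-t))^{-1/2}$ therefore gives
$$|b_s|\le\frac{\sqrt{8\ell t(1-t)}}{2\pi}\int_{-\pi}^{\pi}|z|^\ell\,\big|Q(te^{i\phi}/z)\big|\,d\phi .$$

Bernstein's classical growth inequality states that $|Q(\zeta)|\le\max_\pm|u\pm\sqrt{u^2-1}|^r$ for complex $\zeta$, where $u=2\zeta-1$. At $\zeta=te^{i\phi}/z$,
$$u\pm\sqrt{u^2-1}=\big(\sqrt t\,e^{i\phi/2}\pm i\sqrt{1-t}\big)^2/z .$$
Let $y=2\sqrt{t(1-t)}\,|\sin(\phi/2)|$. The numerator has modulus at most $1+y$, and $|z|^2=1-y^2$. So the integrand is at most $(1-y^2)^{(\ell-r)/2}(1+y)^r$.

If $r\le\ell/2$, this is at most $e^{ry-\ell y^2/4}\le e^{2r^2/\ell}e^{-\ell y^2/8}$. Since $y^2\ge4t(1-t)\phi^2/\pi^2$, integration gives $|b_s|\le\sqrt{4\pi}\,e^{2r^2/\ell}$. If $r>\ell/2$, then $|b_s|\le\sqrt{2\ell}\,2^r\le4^r\le e^{3r^2/\ell}$. In both cases the claim follows from $\ell\ge k/2$. □

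We say that $F$ has at most $j$ sign changes if $F(t)\prod_i(t-t_i)$ is nonnegative almost everywhere, or nonpositive almost everywhere, for some list of at most $j$ points $t_i\in[0,1]$. Testing $F$ against a polynomial with matching signs is a standard device in moment problems (cf. [8]). Here we use polynomials that change sign on the scale $k^{-1/2}$.

**Lemma 5.** *(a) If $q$ is a positive odd integer and $r=4(q-1)\le k-1$, then*
$$\|\mu-\nu\|\le13/q+4e^{6r^2/k}\Delta .$$
*(b) If $F$ has at most $d-1$ sign changes and $1\le d\le k$, then*
$$\|\mu-\nu\|\lesssim_d\Delta+k^{-1/2}\big(\sqrt k\,\Delta\big)^{1/d}.$$

*Proof.* For odd $q$, the function $U_q(x)=\sin(q\arcsin x)/x$ is an even polynomial of degree $q-1$. It satisfies $|U_q(x)|\le\min\{q,1/|x|\}$ on $[-1,1]$, and $U_q(x)\ge2q/\pi$ for $|x|\le1/q$.

(a) Let $\Phi$ be the probability density proportional to $U_q^4$ on $[-1,1]$, a Jackson kernel. We have $\int U_q^4\ge32q^3/\pi^4$ and $\int|x|U_q^4\le2q^2$, so $\int|x|\Phi\le6.5/q$. Extend $F$ by zero outside $[0,1]$. Its total variation is at most 2, and hence $\int|\Phi*F-F|\le13/q$.

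On $[0,1]$, the function $Q(t)=\int_0^1\Phi(t-x)\operatorname{sgn}F(x)\,dx$ is a polynomial of degree at most $r$ and is bounded by 1. Moreover,
$$\int_0^1QF=\int_0^1(\Phi*F)\operatorname{sgn}F\ge\|\mu-\nu\|-13/q .$$
Now apply Lemma 4.

(b) If $d=1$, apply Lemma 4 with $Q=1$. Otherwise, let $q$ be the largest odd integer with $(d-1)(2q-1)\le\min\{k-1,d\sqrt k\}$. Then $q\ge1$, and $q$ is within a factor depending only on $d$ of $\sqrt k$.

The polynomial $V(x)=(2q)^{-1}\int_0^xU_q^2$ is odd and increasing, has degree $2q-1$, and satisfies
$$\tfrac15\min\{1,q|x|\}\le|V(x)|\le1\qquad(|x|\le1).$$
For $Q(t)=\prod_iV(t-t_i)$, the product $QF$ has constant sign. Lemma 4 thus gives $\int|QF|\le4e^{6d^2}\Delta$.

Let $0<x\le1$. At distance at least $x/q$ from all the $t_i$ we have $|Q|\ge(x/5)^{d-1}$, and elsewhere we use $|F|\le1$. Hence
$$\|\mu-\nu\|\lesssim_d x/q+\Delta/x^{d-1}.$$
Take $x=\min\{1,(q\Delta)^{1/d}\}$, or let $x\to0$ if $\Delta=0$. □

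Part (b) applies in two situations.

- If $\mu,\nu\in\mathcal M_C$, then $F$ is constant on each of at most $2C-1$ intervals between atoms and vanishes elsewhere. We may take $d=2C-1$.
- If only $\nu\in\mathcal M_C$, then $F$ is nonnegative before the first atom of $\nu$, nonpositive after the last, and nondecreasing between consecutive atoms. It changes sign at most once at each atom and once in each gap. We may take $d=2C$.

### 3.3 Error bounds

**Theorem 3.** *(a) For every valid sequence of levels,*
$$\mathbb E\|\hat\mu-\mu\|\lesssim\frac1m+\frac1{\sqrt{m\log(2+n/m^{3/2})}} .$$
*(b) If in addition $\mu\in\mathcal M_C$ and $m\ge2C-1$, then*
$$\mathbb E\|\hat\mu_C-\mu\|\lesssim_Cm^{-1/2}N^{-1/(4C-2)} .$$

*Proof.* In both cases $\mu$ is a candidate in Step 3. Hence $\Delta\le2\eta$ when $\nu$ is the estimate.

(a) Let $q$ be the largest odd integer with $4(q-1)\le\min\{k-1,\sqrt{kL/24}\}$. Then $q\gtrsim\min\{m,\sqrt{mL}\}$, and the exponent in Lemma 5(a) is at most $L/4$. By (6),
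$$\mathbb E\|\hat\mu-\mu\|\lesssim\frac1m+\frac1{\sqrt{mL}}+\frac{e^{-L/4}}{\sqrt m}.$$
The last term is $O(1/\sqrt{mL})$.

(b) Here $k_C\ge2C-1$. Lemma 5(b) with $d=2C-1$, Jensen's inequality and (7) bound the expected error by a constant depending on $C$ times $n^{-1/2}+m^{-1/2}N^{-1/(4C-2)}$. The second term is at least the first. □

Part (b) assumes no separation between the classes and no lower bound on their frequencies. In particular, for fixed $m\ge 2C-1$ the error tends to zero as $n$ grows, even if no individual segment can be classified reliably.

REMARK. Step 1 takes $O(n)$ time, and the later steps use only the two histograms. Restricting $\nu$ to a grid of spacing at most $n^{-1/2}$ adds at most $n^{-1/2}$ to the bound on $\Delta$, which does not affect Theorem 3. The estimate $\hat\mu$ then solves a linear program with $O(\sqrt n+m)$ variables. For fixed $C$, trying all supports finds $\hat\mu_C$ in polynomial time.

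### 3.4 Testing the number of classes

Let $k=k_C$ and $0<\alpha<1$. We reject the hypothesis $\mu\in\mathcal M_C$ when
$$\min_{\nu\in\mathcal M_C}\|B_k\nu-\hat H\|>\tau:=\frac\kappa{\sqrt n}\Big(5C+\sqrt{\tfrac12\log(1/\alpha)}\Big). \tag{8}$$
Write $\varepsilon(\mu)=\min_{\nu\in\mathcal M_C}\|\mu-\nu\|$.

**Theorem 4.** *For every valid sequence with at most $C$ levels, the test (8) rejects with probability at most $\alpha$. There is a constant $K=K(C,\alpha)$ such that, if $m\ge2C$, it rejects with probability at least $1-\alpha$ for every valid sequence with*
$$\varepsilon(\mu)\ge K\,m^{-1/2}N^{-1/(4C)} .$$

*Proof.* Changing one letter moves each $H_\ell$ by at most $1/n$ in norm, and so changes $\eta$ by at most $\kappa/n$. The bounded differences inequality [20] gives $\mathbb P\{\eta>\mathbb E\eta+\kappa t/\sqrt n\}\le e^{-2t^2}$. Together with (7), this proves the first claim.

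For the second, let $K\ge1$ and $x=\sqrt m\,\varepsilon(\mu)\ge KN^{-1/(4C)}$. We first bound $\mathbb E\eta$. Let $D_i$ be $\sqrt m$ times the distance from $\theta_i$ to the support of a nearest member of $\mathcal M_C$. The average of the $D_i$ is at most $x$. Since each segment has at least $m$ positions, $D_i\le xN$.

Sort the windows of length $\ell\in\{k,m+1\}$ into layers according to their largest $D_i$. Layer 0 has this value in $[0,1]$, and layer $j\ge1$ has it in $(2^{j-1},2^j]$. There are $O(\log(2+xN))$ nonempty layers.

At most $2^{1-j}nx$ positions have $D_i>2^{j-1}$. They form whole segments, and a segment of length $s$ meets at most $2s$ windows. So layer $j\ge1$ has at most $2^{2-j}nx$ windows. The levels in layer $j$ lie in $C$ intervals of length $2^{j+1}/\sqrt m$. Applying Lemma 3 to each layer and using (4), we get
$$\mathbb E\eta\lesssim_Cn^{-1/2}\big(1+\sqrt x\,\log(2+xN)\big).$$

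If the test accepts, some $\nu\in\mathcal M_C$ has $\Delta\le\tau+\eta$. Lemma 5(b) with $d=2C$ then shows that $\sqrt m\,(\tau+\eta)\gtrsim_C\min\{x,x^{2C}\}$. Since $xN\ge1$, we have $\log(2+xN)\lesssim_C(xN)^{1/(8C)}$. By Markov's inequality,
$$\mathbb P\{\text{accept}\}\lesssim_{C,\alpha}\frac{1+\sqrt x\,(xN)^{1/(8C)}}{\sqrt N\,\min\{x,x^{2C}\}} .$$
The fraction decreases in $x$. At $x=KN^{-1/(4C)}$, its numerator is at most $2K^{5/8}$ and its denominator is at least $K$. A sufficiently large $K$ makes the probability at most $\alpha$. □

## 4 Lower bounds

We now show that the rates of Section 3 are optimal even with known blocks. The method is moment matching, as in [8–10], combined with Assouad's argument [21].

### 4.1 Indistinguishable level distributions

Take an interval $[c-w,c+w]\subset[1/4,3/4]$ and an integer $d\ge1$. Give weight $2/d$ to the points $c+w\cos(j\pi/d)$ for $0<j<d$, and weight $1/d$ to those with $j=0,d$. Let $\pi_0$ consist of the points with even $j$, and $\pi_1$ of those with odd $j$.

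Since $\sum_{j=0}^{2d-1}(-1)^j\cos(sj\pi/d)=0$ for integers $0\le s<d$, both are probability distributions, and their moments of order below $d$ agree. Each has at most $\lceil(d+1)/2\rceil$ atoms. Their distribution functions differ by exactly $1/d$ between consecutive points, so $\|\pi_0-\pi_1\|=2w/d$.

**Lemma 6.** *Let $P_0$ and $P_1$ be the distributions of $\ell<2m$ letters whose common level is drawn from $\pi_0$ and $\pi_1$, respectively. If $\varrho:=120mw^2/d\le1/16$, then*
$$\chi^2:=\sum_{\mathbf x}\frac{(P_1(\mathbf x)-P_0(\mathbf x))^2}{P_0(\mathbf x)}\le8\varrho^d .$$
*If $\ell<d$, then $\chi^2=0$.*

*Proof.* Let $Q_a$ be the distribution of $\ell$ letters of level $a$. By convexity, $1/P_0\le\int(1/Q_a)\,d\pi_0(a)$. We also have
$$\sum_{\mathbf x}\frac{Q_\theta Q_{\theta'}}{Q_a}=\Big(1+\frac{(\theta-a)(\theta'-a)}{a(1-a)}\Big)^\ell .$$
Therefore
$$\chi^2\le\max_{|a-c|\le w}\ \sum_{j=0}^\ell\binom\ell j\frac{\big(\int(\theta-a)^j\,d(\pi_1-\pi_0)(\theta)\big)^2}{(a(1-a))^j}.$$
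The terms with $j<d$ vanish. Every other term is at most $4(2em/d)^j(16/3)^j(2w)^{2j}\le4\varrho^j$. □

Fix the partition into $\lfloor N\rfloor$ blocks, all of length $m$ except the last, whose length lies in $[m,2m)$. Choose $d$, $w$ and an integer $1\le M\le N$ such that
$$w\le\frac1{4M},\qquad\varrho\le\frac1{16},\qquad\text{and either }\ d>m\ \text{ or }\ \varrho^d\le\frac M{32N}. \tag{9}$$
Place $M$ intervals $I_h$ of length $2w$ with disjoint interiors in $[1/4,3/4]$. Let $\pi_{h,0}$ and $\pi_{h,1}$ be the above distributions on $I_h$. Divide the blocks as evenly as possible into $M$ groups, and let $\Omega_h$ be the fraction of positions in group $h$. For $\sigma\in\{0,1\}^M$, draw the level of each block of group $h$ independently from $\pi_{h,\sigma_h}$.

This construction has two properties. First, changing one coordinate of $\sigma$ changes the distribution of $\mathbf X$ by at most $1/2$ in total variation. Indeed, a group has at most $2N/M$ blocks, and only the last block of the sequence can contribute if $d>m$. By Lemma 6 and (9), the $\chi^2$ values in a group add up to at most $1/2$. This sum bounds the Kullback–Leibler divergence, and Pinsker's inequality applies.

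Second, the profile is close to $\mu_\sigma=\sum_h\Omega_h\pi_{h,\sigma_h}$. Block lengths differ by less than a factor of two. Hence, inside $I_h$, the variance of $\mu([0,t])$ is at most $\Omega_h^2/(2\lfloor N/M\rfloor)$. Integrating the standard deviation gives
$$\mathbb E\|\mu-\mu_\sigma\|\le w\sqrt{2/\lfloor N/M\rfloor}. \tag{10}$$
If $d=1$, the levels are not random and $\mu=\mu_\sigma$.

**Lemma 7.** *Assume (9), and that $d=1$ or $N\ge32Md^2$. Then every estimator of $\mu$ has expected error at least $w/(4d)$ on some sequence that is constant on the blocks and has at most $M\lceil(d+1)/2\rceil$ levels.*

*Proof.* Let $\sigma$ and $\sigma'$ differ only in coordinate $h$. The distribution functions of $\mu_\sigma$ and $\mu_{\sigma'}$ are at $L^1(I_h)$ distance $2w\Omega_h/d$. By the total variation bound, the two expected $L^1(I_h)$ errors of any estimator have average at least $w\Omega_h/(2d)$. Average over $\sigma$ and sum over $h$. The expected distance of the estimate from $\mu_\sigma$ is then at least $w/(2d)$. Replacing $\mu_\sigma$ by $\mu$ costs nothing if $d=1$, and at most $w/(4d)$ otherwise, by (10). □

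### 4.2 Optimality of the rates

**Theorem 5.** *The following bounds hold for sequences that are constant on the blocks of the above partition, even when the partition is known.*

*(a) Every estimator of $\mu$ has worst-case expected error $\gtrsim1/m+1/\sqrt{mL}$.*

*(b) On sequences with at most $C$ levels, its worst-case expected error is $\gtrsim_Cm^{-1/2}N^{-1/(4C-2)}$. If $m<2C-1$, it is $\gtrsim_C1$.*

*(c) There are constants $c_C>0$ and $N_C$ such that, for $N\ge N_C$, no test of $\mu\in\mathcal M_C$ against $\varepsilon(\mu)\ge c_Cm^{-1/2}N^{-1/(4C)}$ has both worst-case error probabilities below $1/8$.*

*Proof.* (a) Recall that $\Lambda=N/\sqrt m$, and let $\Lambda_0\ge2$ be a large absolute constant.

If $\Lambda\le\Lambda_0$, take $d=1$, $M=\min\{\lfloor N\rfloor,\lceil\sqrt m\rceil\}$ and $w=c/\sqrt m$. Then $N/M\le\Lambda_0$, so (9) holds for a small absolute constant $c$. Lemma 7 gives an error $\gtrsim m^{-1/2}$, which suffices.

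If $\Lambda>\Lambda_0$, take
$$d=\min\{m+1,\lceil L\rceil\},\qquad M=\big\lceil\sqrt{m/d}\,\big\rceil,\qquad w=\tfrac1{140}\sqrt{d/m}.$$
Then $\varrho\le e^{-5}$ and $M\le3\sqrt{m/d}$. It follows that $w\le1/(4M)$ and $\Lambda/3\le N/M\le\Lambda\sqrt d$. For large $\Lambda_0$ we get $N\ge32Md^2$. If $d\le m$, we also get $\varrho^d\le(2+\Lambda)^{-5}\le M/(32N)$. Lemma 7 gives an error $\gtrsim1/\sqrt{md}$, as required.

(b) For every $d$, condition (9) holds with $M=1$ and
$$w=w_d:=\tfrac1{50}\,m^{-1/2}(32N)^{-1/(2d)}.$$
Suppose first that $N\ge32(2C-1)^2$. Lemma 7 with $d=2C-1$ and $w=w_d$ gives the first claim. If $m<2C-1$, the choice $M=1$, $d=m+1$, $w=1/50$ gives the second. For smaller $N$, the choice $d=1$, $w=w_1$ gives an error $\gtrsim_Cm^{-1/2}$, which implies both claims.

(c) Use $M=1$, $d=2C$ and $w=w_d$. The distribution $\pi_1$ has $C$ atoms, so levels drawn from it always satisfy the null hypothesis. The distribution $\pi_0$ has $C+1$ atoms, each of mass at least $1/d$, at mutual distances $\gtrsim_Cw$. Hence $\varepsilon(\pi_0)\ge\gamma_Cw$ for some $\gamma_C>0$.

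By (10) and Markov's inequality, levels drawn from $\pi_0$ give $\varepsilon(\mu)\ge\gamma_Cw/2$ with probability at least $3/4$ once $N$ is large. The two distributions of $\mathbf X$ are within $1/2$ in total variation. The two worst-case error probabilities therefore add up to at least $1/4$. □

### 4.3 The block length in Theorem 2

Theorem 2 gives a bounded factor whenever $k\le(1-\epsilon)m$ for a fixed $\epsilon>0$. No bounded factor is possible for all $f$ when $k=m$.

**Theorem 6.** *Let $f(\theta)=(2\theta-1)^m$ on $[0,1]$. If $n$ is a multiple of $4m$ and is sufficiently large in terms of $m$, then $R(n,m)\gtrsim\sqrt m\,R^\circ(n,m)$.*

*Proof.* Put $\xi_i=2X_i-1$. A known block of length $s$ and level $\theta$ contains at least $s/(2m)$ disjoint runs of $m$ letters. The product of the $\xi_i$ over a run has mean $f(\theta)$ and variance at most 1. Averaging these products within each block, and weighting the blocks by their lengths, gives $R^\circ(n,m)\le\sqrt{2m/n}$.

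For unknown boundaries, take $\pi_0,\pi_1$ with $c=1/2$ and $d=m$. The difference $\delta=\int f\,d(\pi_0-\pi_1)$ equals $4w^m$, as one sees by integrating the Chebyshev polynomial of degree $m$. Choose $w$ so that $\delta=m/\sqrt n$. For large $n$ we have $w\le1/(4m)$.

Cut the sequence into independent pieces of length $4m$. In each piece the level is $1/2$, except on one interval $I$ of length $m$. This interval starts at a uniformly chosen position among $m+1,\dots,2m$, and its level is drawn from $\pi_\sigma$, where $\sigma\in\{0,1\}$ is the same for all pieces. The resulting sequence is valid.

Relative to the uniform distribution, a piece has density $\mathbb E_{I,\theta}\prod_{i\in I}\big(1+(2\theta-1)\xi_i\big)\ge1/2$. Since the lower moments agree, the two densities differ by $(\delta/m)\sum_I\prod_{i\in I}\xi_i$. These $m$ products are orthonormal, so $\chi^2\le2\delta^2/m$ for each piece. The sum over the pieces is at most $1/2$, and hence the total variation distance is at most $1/2$.

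The two means of $\bar f$ differ by $\delta/4$, while its standard deviations are $o(\delta)$ as $n\to\infty$. Therefore $R(n,m)\ge\delta/16-o(\delta)\gtrsim m/\sqrt n$. □

## 5 Conclusion

The minimum segment length was introduced in [1] as a constraint on decoding. We have shown that it also allows the profile to be studied without decoding. For every bounded functional on a convex set of compositions, two sliding windows come within a constant factor of the best estimator with known blocks of half the minimum length. For the GC profile and for a fixed number of classes, they attain the known-block rates at the full length. The test (8) makes the claim of a given number of isochore families falsifiable within the model, with no prior on the segmentation.

The results require a known lower bound on the segment length, and we have not optimized the dependence of the constants on $C$. The function $g$ in Theorem 2 solves a convex feasibility problem that does not involve the data, but we give no time bound for finding it. Most importantly, the letters are assumed to be independent. Real DNA has local correlations and repeats, so a rejection by (8) on genomic data could reflect dependence as well as additional classes or short segments. Extending Lemma 1 to segments generated by Markov chains is the natural next step.
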